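# Testing: A First Difference Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Cherniavsky and Statman that a class of functions, each requiring at least $k$ test cases, has at least $2^k$ members. We write down one test for every function and count the binary words that pass it. The proof uses no lemmas, no induction, and no division into cases.

## Introduction

Cherniavsky and Statman [2] treat testing as the problem of distinguishing one member of a class from all the others. The same notion of a test was later studied under the names teaching set [4] and witness set [6]. The principal combinatorial theorem of [2] says that a class in which every member is hard to test must be exponentially large. We take this to be the main theorem of that paper, since its game characterization is immediate from the definitions and its NP-completeness result is a direct translation of the hitting set problem.

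In this paper we prove the theorem by a single count. We first review the earlier arguments and the ideas that we borrow. We then give the proof, and deduce the formulations in terms of logarithmic tests and slippery classes. Finally, we observe that the count is exact and relate it to a conjecture made in [2].

## Preliminaries

Two arguments for the bound appear in [2]. The first is an induction on *slippery* classes, prepared by three lemmas. It splits the class in two and verifies, in four subcases, that both parts inherit a weakened hypothesis. (In the copy available to us, the displayed statement between Lemmas 7 and 9 is missing. We follow the statement announced before Lemma 4, and also prove the sharp bound for slippery classes.)

The second argument is the halving procedure of Lemma 4 of [2], which gives the theorem in contrapositive form. One finds an input on which the remaining functions disagree, retains those taking the less common value, and repeats until one function is left. One then bounds the number of rounds and checks that the chosen inputs test the survivor against the original class. This is the simplest earlier proof that we know. It remains the standard one: Moran, Shpilka, Wigderson, and Yehudayoff use it [8], and Compton, Pabbaraju, and Zhivotovskiy record the halving bound as folklore [3].

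Both arguments descend through smaller and smaller classes. The proof below leaves the class fixed. Its ingredients are old:

- Least distinguishing inputs occur in [2] itself, in the discussion of testing in the limit.
- Choosing the word nearest to a given word under exclusive or is familiar from Maymounkov and Mazières [7].
- Counting the words compatible with each code word is the usual way to prove Kraft's inequality [5]; see [1] for the probabilistic form.

We have not seen these ideas combined to prove the testing theorem. No result from these works is assumed in the proof.

## Definitions

As in [2], we consider functions from $\{1,\dots,n\}$ to $\{0,1\}$. We identify $f$ with the word $f(1)\cdots f(n)$ and order words as binary numerals. Thus, at the first position where two words differ, the smaller has a 0. The word $f\oplus r$ has a 0 where $f$ and $r$ agree and a 1 elsewhere. Unless stated otherwise, $S$ is a non-empty class of such functions.

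**Definition 1:** A set $K$ of inputs is a *test* for $f\in S$ provided that every other member of $S$ differs from $f$ somewhere in $K$. The least size of a test for $f$ is denoted $h(f)$.

In the testing game of [2], Player 1 reveals pairs $(x,f(x))$ and Player 2 answers with members of $S$ containing all the revealed pairs. Player 2 is forced to answer $f$ exactly when the revealed inputs form a test. Hence $h(f)$ is the length of the minimal game for $f$.

**Definition 2:** Let $D$ be a domain with at least $k$ elements. A class $\Sigma$ of at least two subsets of $D$ is *$k$-slippery* provided that for every $X\in\Sigma$ and every $k$-element set $K\subseteq D$ there is a $Y\in\Sigma$ with $Y\ne X$ and $Y\cap K=X\cap K$.

## Lengths of Testing Games

**Theorem 1.** If $h(f)\ge k$ for every $f\in S$, then $|S|\ge 2^k$.

**Proof:** For $f\in S$ let

$$T(f)=\{\text{the first position where } f \text{ and } g \text{ differ} \;:\; g\in S,\ g\ne f\}.$$

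This is a test for $f$, so $|T(f)|\ge k$.

Assign each word $r\in\{0,1\}^n$ to the $f\in S$ that makes $f\oplus r$ least. Then $r$ agrees with $f$ on $T(f)$, because where $f$ first differs from $g$, the word $f\oplus r$ first differs from the larger word $g\oplus r$, and so has a 0. Thus each $f$ receives at most $2^{n-k}$ of the $2^n$ words, and $|S|\ge 2^k$. ∎

**Example 1:** The bound is attained for every $k$.

Let $S$ consist of all $2^k$ functions on $\{1,\dots,k\}$. Changing one value of a member gives another member, so every test contains all $k$ inputs.

The other formulations of the theorem follow directly.

**Corollary 2.** Some $f\in S$ has a testing game of length at most $\lfloor\log_2|S|\rfloor$.

**Proof:** Apply Theorem 1 with $k$ equal to the least value of $h$. ∎

**Corollary 3.** A $k$-slippery class $\Sigma$, over a finite or infinite domain, has at least $2^{k+1}$ members.

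**Proof:** We may assume that $\Sigma$ is finite. For each pair of members choose a point belonging to exactly one of them. On the chosen points the members of $\Sigma$ have distinct characteristic functions. A test of size at most $k$ for one of these functions, enlarged to a $k$-element subset of $D$, would violate Definition 2. Hence Theorem 1 applies with $k+1$ in place of $k$. ∎

Corollary 3 also covers functions with arbitrary domain and range. If every member of a non-empty class needs at least $k\ge1$ inputs, then the graphs form a $(k-1)$-slippery class. Indeed, given $f$ and a set $K$ of $k-1$ input/output pairs, some other member agrees with $f$ on all inputs occurring in $K$. The class therefore has at least $2^k$ members.

One further observation, not needed above, makes the count exact.

**Theorem 4.** For every class $S$,

$$\sum_{f\in S}2^{-h(f)}\;\ge\;\sum_{f\in S}2^{-|T(f)|}\;=\;1 .$$

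**Proof:** The inequality holds because $T(f)$ is a test. We saw that each word assigned to $f$ agrees with $f$ on $T(f)$. Conversely, suppose that $r$ agrees with $f$ on $T(f)$. For every other $g\in S$, the word $f\oplus r$ has a 0 where it first differs from $g\oplus r$, so $r$ is assigned to $f$. Thus $f$ receives exactly $2^{n-|T(f)|}$ words. Sum over $f$ and divide by $2^n$. ∎

The equality is a known one in another language. The elements of $T(f)$ are the branching positions on the path to $f$ in the compressed binary trie of $S$ [9], and the sum is Kraft's sum for that tree. The proof does not need to construct the tree.

**Example 2:** The tests $T(f)$ need not be minimal.

Take the class of Lemma 9 of [2], in which $f_0$ is constantly 1 and, for $1\le i\le n$, the function $f_i$ vanishes only at $i$. Then $T(f_0)=\{1,\dots,n\}$. For $i\ge1$ we have $T(f_i)=\{1,\dots,i\}$, although $h(f_i)=1$. The equality of Theorem 4 reads

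$$2^{-n}+\left(2^{-1}+2^{-2}+\dots+2^{-n}\right)=1 .$$

We end the section with the conjecture of [2] that the average of $h(f)$ is at most $\log_2|S|$. It asserts that the geometric mean of the numbers $2^{h(f)}$ is at most $|S|$. The conjecture is false: Kushilevitz, Linial, Rabinovich, and Saks [6] constructed arbitrarily large classes in which the average of $h(f)$ is of order $\sqrt{|S|}$. Theorem 4 shows that the assertion becomes true when the geometric mean is replaced by the harmonic mean.

## Conclusions

We have derived the exponential bound from one fact: every binary word passes the first difference test of some member of the class. A test with at least $k$ cases is passed by at most a fraction $2^{-k}$ of the words, so there must be at least $2^k$ members.

The proof is much shorter than the induction on slippery classes. Halving also takes only a few lines, and the simplification we claim over it is in structure rather than length. There is no iteration, no subclass is formed or compared with another, and no test has to be carried back from a subclass to the whole class. The tests are given by one formula, and the hypothesis is applied once. The cost is a fixed ordering of the inputs and the auxiliary word $r$.
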